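# STRONG CONVERGENCE THEOREMS FOR UNIFORMLY LIPSCHITZIAN MAPPINGS AND PSEUDOMONOTONE MAPPINGS UNDER A SHARP SPECTRAL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the nearest common element, assumed to exist, of the fixed point set of a uniformly Lipschitzian mapping $S$ and the solution set of a continuous pseudomonotone variational inequality in a Hilbert space. Instead of asymptotic quasi-nonexpansiveness, we assume that prescribed weighted means of the numbers $\|S^jx-p\|^2$, where $p$ is a fixed point, are at most $k_n^2\|x-p\|^2$. We give a condition on the weights and the constants $k_n$, in terms of measures on the unit circle, under which a hybrid projection scheme converges strongly. Whenever the condition fails, the class contains a semi-compact mapping with exactly two fixed points, for which the scheme fails. The condition admits mappings all of whose iterates have the same arbitrarily large Lipschitz constant. Among submultiplicative sequences $\{k_n\}$, we also determine exactly those for which the theorem of He, Xu and He holds with its iteration unchanged.

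*Mathematics Subject Classification.* 47H05, 47H09, 47H10, 47J25.

*Key words and phrases.* Hybrid method, uniformly Lipschitzian mapping, variational inequality, spectral measure, strong convergence.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

For $A:C\to H$, write $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. The mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Such a mapping is continuous and pseudomonotone.

For $S:C\to C$, write $F(S)$ for the fixed point set. We call $S$ *uniformly $L$-Lipschitzian*, where $L\ge1$, if every iterate $S^j$ is $L$-Lipschitzian. We call it *semi-compact* if every bounded sequence with $x_n-Sx_n\to0$ has a strongly convergent subsequence. It is *asymptotically quasi-nonexpansive* if $F(S)\ne\emptyset$ and
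$$\|S^nx-p\|\le k_n\|x-p\|\qquad(x\in C,\ p\in F(S),\ n\ge1)\tag{1.1}$$
with $1\le k_n\to1$.

The hybrid method goes back to Haugazeau [10] and Nakajo and Takahashi [14]. Kim and Xu [12] adapted it to asymptotically nonexpansive mappings. He, Xu and He [11, Theorem 2.1] proved that the iteration (2.4) below converges strongly to $P_{F(S)\cap VI(C,A)}x_0$. They assumed that the intersection is nonempty, $C$ is bounded, $A$ is inverse-strongly monotone, and $S$ is uniformly Lipschitzian, semi-compact and asymptotically quasi-nonexpansive.

Several of these assumptions are relaxed in related work. Nested sets [17] make compactness and demiclosedness unnecessary [2]. Monotone Lipschitzian operators are treated in [13], and unbounded domains and additive error terms in [6]; see also [15]. In the results on asymptotic mappings just cited, the error in the inequality for $S^n$ must tend to zero.

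The subject of this paper is that last requirement. Fix numbers $k_n\ge1$ and a matrix $(a_{nj})_{n,j\ge1}$ whose rows are finitely supported probability vectors. We replace (1.1) by
$$\sum_ja_{nj}\|S^jx-p\|^2\le k_n^2\|x-p\|^2\qquad(x\in C,\ p\in F(S),\ n\ge1).\tag{1.2}$$
We do not assume that $\{k_n\}$ converges. The identity matrix gives (1.1). A single repeated row with $k_n=1$ gives the "quasi" form of quadratic mean nonexpansiveness, in the sense of Goebel and Japón Pineda [7]; see also [5].

Put $k_0=1$ and $\varepsilon_n=k_n^2-1$. Let $\mathbb T$ be the unit circle and $\mathcal M$ the set of nonzero finite positive Borel measures on $\mathbb T\setminus\{1\}$. For a finite positive measure $\sigma$, put
$$\psi_\sigma(j)=\int|\zeta^j-1|^2\,d\sigma(\zeta).$$
Our condition involves only the matrix and the constants.

**(K)** *There is no pair consisting of $\sigma\in\mathcal M$ and a real sequence $\{b_l\}_{l\ge0}$ such that*
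$$b_0=0,\qquad b_l\ge\psi_\sigma(l),\qquad\sum_ja_{nj}b_{l+j}\le b_l+\varepsilon_n\qquad(l\ge0,\ n\ge1).\tag{1.3}$$

A simpler condition is sufficient for (K).

**(K$_0$)** *There is no $\sigma\in\mathcal M$ with $\sum_ja_{nj}\psi_\sigma(j)\le\varepsilon_n$ for all $n\ge1$.*

Theorem 2.1 shows that, under (K), a hybrid scheme converges strongly for every uniformly Lipschitzian $S$ satisfying (1.2) and every continuous pseudomonotone $A$, provided a common solution exists. Theorem 2.2 treats the unchanged iteration of [11] under (K$_0$), for submultiplicative constants and semi-compact $S$ on a bounded set. Theorem 3.1 shows that neither condition can be weakened in these statements. Condition (K$_0$) is related to the rigidity sequences of ergodic theory [1, 4]. We know of no published use of such conditions for fixed point iterations.

We use two standard facts. If $D$ is nonempty, closed and convex and $x=P_Dx_0$, then
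$$\|v-x\|^2\le\|v-x_0\|^2-\|x-x_0\|^2\qquad(v\in D).\tag{1.4}$$
If $A$ is continuous and pseudomonotone, Minty's lemma gives
$$VI(C,A)=\{u\in C:\langle Ay,u-y\rangle\le0\text{ for all }y\in C\},\tag{1.5}$$
so this set is closed and convex.

The first lemma makes (K) explicit in the main cases. We call $\{k_n\}$ *submultiplicative* if $k_{m+n}\le k_mk_n$. The least constants $k_n\ge1$ in (1.1) always have this property.

**Lemma 1.1.**

(i) *(K$_0$) implies (K), and (K) implies $\inf_{n\ge1}k_n=1$.*

(ii) *For the identity matrix and submultiplicative $\{k_n\}$, (K) and (K$_0$) are equivalent.*

(iii) *For the Cesàro matrix, $a_{nj}=1/n$ for $j\le n$, (K) holds if and only if $\inf_{n\ge1}k_n=1$.*

(iv) *For the identity matrix, (K$_0$) holds if $k_{m_i}\to1$ along a sequence such that $N^{-1}\sum_{i\le N}\zeta^{m_i}\to0$ for every $\zeta\in\mathbb T\setminus\{1\}$. In particular, it holds if $k_n\to1$.*

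*Proof.* (i) For the first assertion take $l=0$ in (1.3). If $\varepsilon=\inf_{n\ge1}\varepsilon_n>0$, then (1.3) holds with $b_l=\varepsilon$ for $l\ge1$ and with $\sigma$ the mass $\varepsilon/4$ at $-1$.

(ii) Suppose that $\sigma\in\mathcal M$ and $\psi_\sigma(n)\le\varepsilon_n$ for all $n$. Scaling $\sigma$ down, we may assume $\psi_\sigma\le1$. Put $b_l=\log k_l^2$. Then $b_l\ge\log(1+\psi_\sigma(l))\ge\psi_\sigma(l)/2$ and $b_{l+n}\le b_l+\varepsilon_n$. Thus $(\sigma/2,b)$ satisfies (1.3).

(iii) For $\sigma\in\mathcal M$, the numbers $n^{-1}\sum_{j\le n}\psi_\sigma(j)$ are positive. By dominated convergence they tend to twice the mass of $\sigma$. Hence they are bounded away from zero, and $\inf_{n\ge1} k_n=1$ implies (K$_0$).

(iv) In the same way, the averages of $\psi_\sigma(m_i)$ have a positive limit, whereas those of $\varepsilon_{m_i}$ tend to zero. □

The next lemma links nonlinear orbits with measures on $\mathbb T$. It uses the classical spectral measure of a correlation sequence.

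**Lemma 1.2.** *Let $S:C\to C$ be uniformly $L$-Lipschitzian. Let $\{u_i\}\subset C$ satisfy $\sup_{i,l}\|S^lu_i\|<\infty$ and $\limsup_i\|Su_i-u_i\|>0$. Then, along a subsequence, all the limits $b_l=\lim_i\|S^lu_i-u_i\|^2$ exist, and some $\sigma\in\mathcal M$ satisfies $\psi_\sigma(l)\le b_l$ for all $l\ge0$.*

*Proof.* By a diagonal argument, choose a subsequence along which
$$G(l,m)=\lim_i\langle S^lu_i,S^mu_i\rangle,\qquad d(l,m)=\lim_i\|S^lu_i-S^mu_i\|$$
exist for all $l,m\ge0$ and $d(0,1)>0$. Then $d$ is a pseudometric, $b_l=d(0,l)^2$, and
$$d(l+r,m+r)\le Ld(l,m)\qquad(r\ge0).\tag{1.6}$$
If $\inf_{j\ge1}b_j>0$, a small mass at $-1$ serves as $\sigma$. Assume therefore that this infimum is zero.

By (1.6), $d(0,rj)\le rLd(0,j)$. Hence $\inf_{m\ge r}d(0,m)=0$ for every $r\ge1$. For $m\ge l$,
$$d(0,1)\le d(0,m)+d(m,m+1)+d(m+1,1)\le(1+L)d(0,m)+Ld(l,l+1).$$
Taking the infimum over $m$ gives
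$$d(l,l+1)\ge d(0,1)/L\qquad(l\ge0).\tag{1.7}$$

Let $\operatorname{LIM}$ be a Banach limit, and put $\gamma(j)=\operatorname{LIM}_lG(l+|j|,l)$ for $j\in\mathbb Z$. For $r,s\ge0$ we have $\gamma(r-s)=\operatorname{LIM}_lG(l+r,l+s)$. Since $G$ is a positive semidefinite kernel, $\gamma$ is positive definite. By Herglotz's theorem, $\gamma(j)=\int\zeta^j\,d\nu$ for a finite positive measure $\nu$ on $\mathbb T$. Therefore
$$\psi_\nu(j)=2\gamma(0)-2\gamma(j)=\operatorname{LIM}_l\,d(l,l+j)^2\qquad(j\ge0).$$
Now (1.6) gives $\psi_\nu(j)\le L^2b_j$, and (1.7) gives $\psi_\nu(1)>0$. Take for $\sigma$ the restriction of $L^{-2}\nu$ to $\mathbb T\setminus\{1\}$. □

**Lemma 1.3.** *Assume (K). Let $S:C\to C$ be uniformly Lipschitzian and let $\{u_i\}\subset C$ satisfy $\sup_{i,l}\|S^lu_i\|<\infty$. Suppose that, for some $c>0$ and all $n\ge1$, $l\ge0$,*
$$\limsup_i\Big(\sum_ja_{nj}\|S^{l+j}u_i-u_i\|^2-\|S^lu_i-u_i\|^2\Big)\le c\,\varepsilon_n.$$
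*Then $Su_i-u_i\to0$.*

*Proof.* Otherwise Lemma 1.2 provides $\sigma$ and $b$, and $(\sigma/c,b/c)$ satisfies (1.3). □

## 2. The convergence theorems

In this section we prove two strong convergence theorems. The first scheme uses the nested sets of [17] or the half-space of [10, 14], and a separating half-space for $A$ of the kind used in [16].

Choose $x_0\in C$ and $R_0>0$. Put $C_0=C$ and $t_n=(n+1)^{-1/2}$. Given $x_n$, $C_n$ and $R_n$, consider the functions
$$g_{n,m,l}(v)=\sum_ja_{mj}\|S^{l+j}x_n-v\|^2-\|S^lx_n-v\|^2-\varepsilon_m\big(R_n+\|S^lx_n-x_0\|\big)^2$$
for $1\le m\le n+1$ and $0\le l\le n$. They are affine in $v$, because each row of the matrix sums to one. Let $g_n$ be one of them whose value at $x_n$ is largest, and set
$$\begin{cases}y_n=(1-t_n)x_n+t_nP_C(x_n-Ax_n),\\ H_n=\{v\in C:g_n(v)\le0,\ \langle Ay_n,v-y_n\rangle\le0\},\\ x_{n+1}=P_{H_n\cap C_n}x_0,\qquad R_{n+1}=R_n.\end{cases}\tag{2.1}$$
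The set $C_{n+1}$ is given by one of the following rules, fixed in advance:

(I) $C_{n+1}=H_n\cap C_n$;

(II) $C_{n+1}=\{v\in C:\langle v-x_{n+1},x_0-x_{n+1}\rangle\le0\}$.

There is one exception. If $H_n\cap C_n$ has no point $v$ with $\|v-x_0\|\le R_n$, we *restart* by putting $x_{n+1}=x_0$, $C_{n+1}=C$ and $R_{n+1}=2R_n$.

The scheme uses no Lipschitz constant. Under rule (II), each projection is onto the intersection of $C$ with at most three half-spaces.

**Theorem 2.1.** *Assume (K). Let $A:C\to H$ be continuous and pseudomonotone, and let $S:C\to C$ be uniformly Lipschitzian and satisfy (1.2). Suppose that $\Omega=F(S)\cap VI(C,A)\ne\emptyset$. Then $F(S)$ and $\Omega$ are closed and convex, and the sequence (2.1) with rule (I) converges strongly to $P_\Omega x_0$. If $S$ is semi-compact, the same holds with rule (II).*

*Proof.* Since $S$ is uniformly Lipschitzian and has a fixed point, the orbits starting in a bounded set are uniformly bounded. Also $F(S)$ is closed.

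We first show that $F(S)$ is convex. Let $w=\lambda p+(1-\lambda)q$, where $p,q\in F(S)$ and $0<\lambda<1$. Put $\kappa=\lambda(1-\lambda)\|p-q\|^2$ and $b_l=\|S^lw-w\|^2$. Then
$$\lambda\|S^lw-p\|^2+(1-\lambda)\|S^lw-q\|^2=b_l+\kappa.$$
Applying (1.2) at $S^lw$, for both $p$ and $q$, we get
$$\sum_ja_{nj}b_{l+j}\le b_l+\varepsilon_n(b_l+\kappa).$$
As $\{b_l\}$ is bounded, Lemma 1.3 with $u_i=w$ gives $Sw=w$. By (1.5), $\Omega$ is closed and convex. From now on let $p=P_\Omega x_0$ and $\rho=\|p-x_0\|$.

By construction, $x_n=P_{C_n}x_0$ and $\|x_n-x_0\|\le R_n$ for all $n$. Call a maximal interval of indices on which $R_n$ is constant a *run*. We claim that
$$p\in H_n\cap C_n\quad\text{throughout every run with }R_n\ge\rho.\tag{2.2}$$
In such a run, $\|S^lx_n-p\|\le R_n+\|S^lx_n-x_0\|$. So (1.2), applied at $S^lx_n$, gives $g_{n,m,l}(p)\le0$. Together with (1.5) this yields $p\in H_n$. The run begins with $C_n=C$, and both rules give $H_n\cap C_n\subset C_{n+1}$. Thus (2.2) follows by induction.

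By (2.2), a run with $R_n\ge\rho$ never ends. Hence there are only finitely many restarts. We now consider only indices in the last run, where $R_n=R$, say. Put $s_n=\|x_{n+1}-x_n\|$. Since $x_{n+1}\in C_n$, (1.4) gives
$$s_n^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$
So $\|x_n-x_0\|$ increases to a limit not exceeding $R$, and $\sum s_n^2<\infty$.

Next we show that $Sx_n-x_n\to0$. The gradient of $g_{n,m,l}$ is $2(S^lx_n-\sum_ja_{mj}S^{l+j}x_n)$. Its norm is bounded by a constant $M$ independent of $n,m,l$. Since $g_n(x_{n+1})\le0$, for fixed $m,l$ and large $n$ we have
$$g_{n,m,l}(x_n)\le g_n(x_n)\le Ms_n\to0.$$
Thus Lemma 1.3 applies to $\{x_n\}$ with $c=\sup_{n,l}(R+\|S^lx_n-x_0\|)^2$, and gives $Sx_n-x_n\to0$.

Since $\sum t_n^2=\infty$, there is a subsequence with $s_{n_i}/t_{n_i}\to0$. We may assume that $x_{n_i}$ converges strongly to some $w\in C$. Under rule (II), this follows from semi-compactness. Under rule (I), $x_m\in C_n$ for $m\ge n$, so (1.4) shows that $\{x_n\}$ is a Cauchy sequence. By continuity, $w\in F(S)$.

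We now show that $w\in VI(C,A)$. Put $q_n=P_C(x_n-Ax_n)$ and $q=P_C(w-Aw)$. From $\langle Ay_n,x_{n+1}-y_n\rangle\le0$ we obtain
$$\langle Ay_n,x_n-q_n\rangle\le\|Ay_n\|\,s_n/t_n.\tag{2.3}$$
Along the subsequence, $q_{n_i}\to q$ and $y_{n_i}\to w$. So (2.3) gives $\langle Aw,w-q\rangle\le0$. The characterization of the projection gives $\|w-q\|^2\le\langle Aw,w-q\rangle$. Hence $w=q$, that is, $w\in VI(C,A)$.

Thus $w\in\Omega$, and $\rho\le\|w-x_0\|\le R$. Therefore (2.2) applies to the last run, and (1.4) gives
$$\|p-x_n\|^2\le\rho^2-\|x_n-x_0\|^2\to\rho^2-\|w-x_0\|^2\le0.\qquad\square$$

For the identity matrix and submultiplicative constants, the iteration of [11] needs no modification.

**Theorem 2.2.** *Let $C$ be bounded and let $A:C\to H$ be $\alpha$-inverse-strongly monotone. Let $S:C\to C$ be uniformly $L$-Lipschitzian and semi-compact, and satisfy (1.1). Suppose that $\Omega=F(S)\cap VI(C,A)\ne\emptyset$. Assume that $\{k_n\}$ is submultiplicative and that*
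$$\text{no }\sigma\in\mathcal M\text{ satisfies }\int|\zeta^n-1|^2\,d\sigma\le k_n^2-1\text{ for all }n.\tag{$*$}$$
*Let $0\le\alpha_n\le\bar\alpha<1$ and $0<\lambda_-\le\lambda_n\le\lambda_+<2\alpha$. For $x_0\in C$ define*
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=\alpha_nx_n+(1-\alpha_n)S^ny_n,\\ H_n=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\\ W_n=\{v\in C:\langle v-x_n,x_0-x_n\rangle\le0\},\\ x_{n+1}=P_{H_n\cap W_n}x_0,\end{cases}\tag{2.4}$$
*where $\theta_n=(1-\alpha_n)\varepsilon_n(\operatorname{diam}C)^2$. Then $x_n\to P_\Omega x_0$ strongly. The conclusion also holds if both assumptions on $\{k_n\}$ are replaced by $k_n\to1$.*

*Proof.* In either case $(*)$ and (K) hold for the identity matrix, by Lemma 1.1. So $\Omega$ is closed and convex by Theorem 2.1. Put $p=P_\Omega x_0$. There are integers $n_i\to\infty$ such that
$$k_{n_i}\to1,\qquad\limsup_ik_{n_i+j}\le k_j\quad(j\ge1).\tag{2.5}$$
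This is clear if $k_n\to1$. In the submultiplicative case it follows from $\inf_{n\ge1}k_n=1$, $k_{rm}\le k_m^r$ and $k_{n+j}\le k_nk_j$.

For $\lambda\in[\lambda_-,\lambda_+]$, the mapping $G_\lambda=P_C(I-\lambda A)$ is nonexpansive and fixes $p$. Let $y=G_\lambda x$ and $e=Ax-Ap$. Firm nonexpansiveness of $P_C$ gives
$$\begin{aligned}\|y-p\|^2&\le\|x-p-\lambda e\|^2-\|x-y-\lambda e\|^2\\&\le\|x-p\|^2-\|x-y\|^2-2\lambda\alpha\|e\|^2+2\lambda\langle x-y,e\rangle\\&\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2.\end{aligned}\tag{2.6}$$
Moreover, $y=P_C\big(y+\frac\mu\lambda(x-\lambda Ax-y)\big)$ for every $\mu>0$. Hence
$$\|G_\mu x-G_\lambda x\|\le|1-\mu/\lambda|\,\|x-G_\lambda x\|.\tag{2.7}$$

By (1.1), (2.6) and convexity of the squared norm, $p\in H_n$. We have $W_0=C$ and $H_n\cap W_n\subset W_{n+1}$. By induction, the sequence is well defined and $p\in W_n$ for all $n$. Since $x_n=P_{W_n}x_0$, (1.4) shows that $\|x_n-x_0\|$ increases and that $s_n=\|x_{n+1}-x_n\|\to0$. From $x_{n+1}\in H_n$ we get $\|z_n-x_n\|\le2s_n+\sqrt{\theta_n}$. So there is $M>0$ with
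$$\|S^ny_n-x_n\|\le M(s_n+\sqrt{\varepsilon_n})\qquad(n\ge0).\tag{2.8}$$

Put $u_i=x_{n_i}$. By (2.5) and (2.8), $S^{n_i}y_{n_i}-u_i\to0$. By (2.6) and (1.1),
$$\Big(1-\frac{\lambda_+}{2\alpha}\Big)\|u_i-y_{n_i}\|^2\le\|u_i-p\|^2-k_{n_i}^{-2}\|S^{n_i}y_{n_i}-p\|^2\to0.$$
Consequently $S^{n_i}u_i-u_i\to0$. By (2.7), also $G_\mu u_i-u_i\to0$ uniformly for $\mu\in[\lambda_-,\lambda_+]$.

Fix $j\ge1$. Since $s_n\to0$, we have $x_{n_i+j}-u_i\to0$, and therefore $y_{n_i+j}-u_i\to0$. Now
$$\begin{aligned}\|S^ju_i-u_i\|\le{}&L\|u_i-S^{n_i}u_i\|+L\|u_i-y_{n_i+j}\|\\&+\|S^{n_i+j}y_{n_i+j}-x_{n_i+j}\|+\|x_{n_i+j}-u_i\|.\end{aligned}$$
By (2.5) and (2.8), $\limsup_i\|S^ju_i-u_i\|^2\le M^2\varepsilon_j$. If $Su_i-u_i$ did not tend to zero, Lemma 1.2 would give $\sigma\in\mathcal M$ such that $\sigma/M^2$ violates $(*)$. Hence $Su_i-u_i\to0$.

By semi-compactness, a subsequence of $\{u_i\}$ converges to some $w$. Then $Sw=w=G_{\lambda_-}w$, so $w\in\Omega$. Finally, (1.4) gives
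$$\|p-x_n\|^2\le\|p-x_0\|^2-\|x_n-x_0\|^2\to\|p-x_0\|^2-\|w-x_0\|^2\le0.\qquad\square$$

*Remark 2.3.* Theorem 2.2 contains [11, Theorem 2.1], and requires neither $\alpha_n\to0$ nor convergence of $\{\lambda_n\}$. Theorem 2.1 with rule (I) also dispenses with boundedness, semi-compactness and inverse-strong monotonicity. The main new point is the class of mappings, illustrated next.

**Example 2.4.** Let $L>1$, and let $c:\mathbb Z\to[1,L^2]$ satisfy $\sum_ja_{nj}c_{l+j}\le k_n^2c_l$ for all $l,n$. Give $\ell^2(\mathbb Z)$ the Hilbert norm $(\sum c_lx_l^2)^{1/2}$. The shift $Se_l=e_{l+1}$ is uniformly $L$-Lipschitzian, has $F(S)=\{0\}$ and satisfies (1.2). Also $\|S^j\|^2=\sup_lc_{l+j}/c_l$.

(a) Let $c_l=L^2$ for $l\in\{0,1,4,9,\dots\}$ and $c_l=1$ otherwise. For the Cesàro matrix we may take $k_n^2=1+(L^2-1)(\sqrt n+1)/n$, so (K) holds. Yet $\|S^j\|=L$ for every $j\ge1$. Thus $S$ is not asymptotically quasi-nonexpansive along any sequence of exponents.

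(b) There is an increasing sequence $\{m_i\}$ that has the equidistribution property of Lemma 1.1(iv) and tends to zero in a Hausdorff group topology on $\mathbb Z$. This follows from results of Ruzsa and Bourgain; see [1, Remark 3.17 and Theorems 3.18, 3.19].

Such a topology is generated by invariant pseudometrics. Rescaling and truncating one of them gives an even subadditive function $d:\mathbb Z\to[0,1]$ with $d(0)=0$, $d(1)=1$ and $d(m_i)\to0$. Take the identity matrix, $k_n=L^{d(n)}$ and $c_l=L^{2d(l)}$. Then $\|S^n\|=k_n$, this sequence is submultiplicative, and $(*)$ holds. However, $k_nk_{n+1}\ge L$ for every $n$. The usual proofs, which compare two consecutive almost quasi-nonexpansive iterates, therefore do not apply.

Both examples have semi-compact versions on bounded sets. Let $Y$ be the invariant subspace of sequences whose Fourier transform vanishes on $(-\eta,\eta)$. On $Y$ the operator $I-S$ is bounded below, so $S|_Y$ is semi-compact. Every $e_l$ lies within $L\sqrt{\eta/\pi}$ of $Y$, so $\|S^j|_Y\|\to\|S^j\|$ uniformly in $j$ as $\eta\to0$. The set $\{x\in Y:\sup_{j\ge0}\|S^jx\|\le1\}$ is a bounded, closed, convex, invariant neighbourhood of $0$ in $Y$.

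## 3. The converse theorem

In this section we show that (K) is necessary, for every choice of the matrix and the constants. We use the theorem of Benyamini and Sternfeld [3]: in every infinite-dimensional normed space there is a Lipschitzian retraction of the closed unit ball onto the unit sphere.

**Theorem 3.1.** *Suppose that (K) fails. Then there are a bounded closed convex subset $C$ of a separable infinite-dimensional Hilbert space and a uniformly Lipschitzian, semi-compact $S:C\to C$ that satisfies (1.2) and has exactly two fixed points. For $A=0$ and a suitable $x_0\in C$, all iterates of (2.1), under either rule, are at distance at least $1$ from $F(S)$. For the identity matrix, the same is true of (2.4).*

*Proof.* We shall use the following observation twice. Let $f$ be a $\Lambda$-Lipschitzian self-mapping of the ball $\{\|y\|\le R\}$. If $0<r'\le r$, $\|y\|\le Rr$ and $\|y'\|\le Rr'$, then
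$$\|rf(y/r)-r'f(y'/r')\|\le\Lambda\|y-y'\|+(1+\Lambda)R(r-r').\tag{3.1}$$
This remains true for $r'=0$ if $rf(y/r)$ is defined to be $0$ at $r=0$.

*Step 1: a convex function adapted to a unitary operator.* Let $(\sigma,b)$ satisfy (1.3). Restricting $\sigma$, we may assume that it is carried by $\{|\zeta-1|\ge\delta\}$ for some $\delta>0$. Let $\tau>0$ be its mass, and put $\beta_l=b_l/\tau$.

Regard the complex space $E=L^2(\sigma/\tau)$ as a real Hilbert space. Let $U$ be multiplication by $\zeta$, let $w$ be the constant function $1$, and let $P$ be the projection onto the unit ball of $E$. Then
$$\|w\|=1,\qquad\|U^lw-w\|^2\le\beta_l,\qquad\|u-Uu\|\ge\delta\|u\|.$$
Define
$$h(u)=\inf_\pi\Big\{\Big\|u-\sum_l\pi_lU^lw\Big\|^2+\sum_l\pi_l\beta_l\Big\},$$
where $\pi$ ranges over the finitely supported probability vectors on $\{0,1,2,\dots\}$. The expression in braces is jointly convex in $(u,\pi)$, so $h$ is convex. The function $\sqrt h$ is an infimum of $1$-Lipschitzian functions, so it is $1$-Lipschitzian. Furthermore,
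$$\tfrac12\|u-w\|^2\le h(u)\le\|u-w\|^2,\tag{3.2}$$
$$\sum_ja_{nj}h(U^jPu)\le h(u)+\varepsilon_n/\tau.\tag{3.3}$$
The upper bound in (3.2) comes from $\pi_0=1$. The lower bound follows from $\|\sum\pi_lU^lw-w\|^2\le\sum\pi_l\beta_l$. For (3.3), note that $\sum\pi_lU^lw$ lies in the unit ball. Shifting $\pi$ by $j$ therefore gives
$$h(U^jPu)\le\Big\|u-\sum_l\pi_lU^lw\Big\|^2+\sum_l\pi_l\beta_{l+j}.$$
Average over $j$, use (1.3), and take the infimum over $\pi$.

*Step 2: a mapping without approximate fixed points.* Let $Q$ be a Lipschitzian retraction of the unit ball of $\ell^2$ onto its sphere. Let $P_r$ be the projection of $\ell^2$ onto the ball of radius $r$. Put $Q_rv=rQ(P_rv/r)$ for $r>0$, and $Q_0v=0$. By (3.1), $(r,v)\mapsto Q_rv$ is Lipschitzian.

On $X=E\oplus\ell^2$ define
$$r(u)=\tfrac14(1-\|Pu\|),\qquad T(u,v)=(UPu,\,-Q_{r(u)}v).$$
We have $r(UPu)=r(u)$, and $Q_r$ retracts $\ell^2$ onto the sphere of radius $r$. Hence
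$$T^j(u,v)=\big(U^jPu,\,(-1)^jQ_{r(u)}v\big)\qquad(j\ge1).$$
So $T$ is uniformly Lipschitzian and has bounded range. For $z=(u,v)$,
$$\|Tz-T^2z\|^2\ge\delta^2\|Pu\|^2+\tfrac14(1-\|Pu\|)^2.$$
The right side is bounded away from zero. Since $T$ is Lipschitzian, $\inf_z\|z-Tz\|>0$.

*Step 3: a change of coordinates.* Put $z_*=(w,0)$ and
$$N(z)=\big(h(u)+\max\{\|v\|,r(u)\}^2\big)^{1/2}.$$
The function $N$ is $2$-Lipschitzian. Since $r(u)\le\|u-w\|/4$, (3.2) gives
$$\tfrac12\|z-z_*\|^2\le N(z)^2\le2\|z-z_*\|^2.\tag{3.4}$$
Also $N(T^jz)^2=h(U^jPu)+r(u)^2$ for $j\ge1$. So (3.3) gives
$$\sum_ja_{nj}N(T^jz)^2\le N(z)^2+\varepsilon_n/\tau.\tag{3.5}$$

For $0\le\lambda\le1$, let $z_\lambda=z_*+\lambda(z-z_*)=(u_\lambda,\lambda v)$. Convexity and $h(w)=0$ give $h(u_\lambda)\le\lambda h(u)$. Since $r$ is $\frac14$-Lipschitzian and $r(w)=0$,
$$\begin{aligned}r(u_\lambda)^2&\le r(u)^2+\tfrac18(1-\lambda)\|u-w\|^2\\&\le\lambda r(u)^2+\tfrac3{16}(1-\lambda)\|u-w\|^2\le\lambda r(u)^2+\tfrac12(1-\lambda)h(u).\end{aligned}$$
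Therefore $N(z_\lambda)^2\le\frac{1+\lambda}2N(z)^2$, and so $N(z)-N(z_\lambda)\ge\frac{1-\lambda}4N(z)$. With (3.4), this gives, for every unit vector $e$,
$$N(z_*+se)-N(z_*+s'e)\ge(s-s')/6\qquad(0\le s'\le s).\tag{3.6}$$
Thus $\Psi(z_*+se)=N(z_*+se)\,e$ defines a bijection of $X$ with $\|\Psi z\|=N(z)$.

We check that $\Psi$ is bi-Lipschitzian. Let $z=z_*+se$ and $z'=z_*+s'e'$, where $e,e'$ are unit vectors and $0\le s'\le s$. Then
$$\|z-z'\|^2=(s-s')^2+ss'\|e-e'\|^2,$$
$$\|\Psi z-\Psi z'\|^2=(N(z)-N(z'))^2+N(z)N(z')\|e-e'\|^2.$$
By (3.4), the last terms of these two identities differ by a factor of at most $2$. As $N$ is Lipschitzian, so is $\Psi$. Conversely, (3.6) gives
$$(s-s')/6\le|N(z)-N(z')|+2s'\|e-e'\|\le(1+2\sqrt2)\|\Psi z-\Psi z'\|.$$
So $\Psi^{-1}$ is Lipschitzian as well.

Put $V=\Psi T\Psi^{-1}$. This mapping is uniformly Lipschitzian, its range lies in a ball $\{\|y\|\le R\}$, and $c=\inf_y\|y-Vy\|>0$. By (3.5),
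$$\sum_ja_{nj}\|V^jy\|^2\le\|y\|^2+\varepsilon_n/\tau.\tag{3.7}$$

*Step 4: the mapping $S$.* Let $\varphi(t)=\sqrt\tau(1-|t|)$ and
$$C=\{(t,y)\in\mathbb R\oplus X:|t|\le1,\ \|y\|\le R\varphi(t)\}.$$
This set is bounded, closed and convex. Define
$$S(t,y)=\big(t,\varphi(t)V(y/\varphi(t))\big)\quad(|t|<1),\qquad S(\pm1,0)=(\pm1,0).$$
Then $S^j$ is given by the same formula with $V^j$ in place of $V$. By (3.1), $S$ is uniformly Lipschitzian.

For $x=(t,y)\in C$ we have $\|x-Sx\|\ge c\,\varphi(t)$. Hence $F(S)=\{(1,0),(-1,0)\}$. Moreover, $x_n-Sx_n\to0$ forces $\operatorname{dist}(x_n,F(S))\to0$, so $S$ is semi-compact. For $p=(\pm1,0)$, (3.7) gives
$$\sum_ja_{nj}\|S^jx-p\|^2\le\|x-p\|^2+\varepsilon_n(1-|t|)^2\le k_n^2\|x-p\|^2,$$
which is (1.2).

Finally, take $A=0$ and $x_0=(0,0)$. The slice $\{t=0\}$ is invariant under $S$. If $x_0,\dots,x_n$ lie in this slice, then all the sets constructed at step $n$ are symmetric under $t\mapsto-t$. By uniqueness of the projection, or because of a restart, $x_{n+1}$ lies in the slice too. Every point of the slice is at distance at least $1$ from $F(S)$. □

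Combining Theorem 2.2, Theorem 3.1 and Lemma 1.1(ii), we obtain the following.

**Corollary 3.2.** *Let $\{k_n\}\subset[1,\infty)$ be submultiplicative. The iteration (2.4) converges strongly to a point of $\Omega$, for all Hilbert spaces and all data satisfying the other hypotheses of Theorem 2.2, if and only if $(*)$ holds.*

*Remark 3.3.* Necessity refers to the whole class of mappings. The uniform Lipschitz constant in Theorem 3.1 is not prescribed, and the space is infinite-dimensional. We do not claim that (K) is necessary for a fixed $L$ or in finite dimensions.

## 4. Applications

In this section we give three consequences of the preceding results. The first extends the Hilbert space case of the fixed point theorem of Goebel and Kirk [8]. Górnicki [9] treats mappings for which suitable averages of the squared Lipschitz constants of the iterates are less than $2$. In Example 2.4(a), all such averages equal $L^2$, which may be arbitrarily large.

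**Theorem 4.1.** *Assume (K). Let $C$ be bounded, and let $S:C\to C$ be uniformly Lipschitzian with*
$$\sum_ja_{nj}\|S^jx-S^jy\|^2\le k_n^2\|x-y\|^2\qquad(x,y\in C,\ n\ge1).$$
*Then $F(S)$ is nonempty, closed and convex. The sequence (2.1) with $A=0$ and rule (I) converges strongly to $P_{F(S)}x_0$.*

*Proof.* Fix $x\in C$ and put $\Phi(v)=\operatorname{LIM}_i\|S^ix-v\|^2$. Define $w$ by $\langle w,\cdot\rangle=\operatorname{LIM}_i\langle S^ix,\cdot\rangle$. Then $w\in C$ by the separation theorem, and $\Phi(v)=\Phi(w)+\|v-w\|^2$. Shift invariance of $\operatorname{LIM}$ gives $\sum_ja_{nj}\Phi(S^jv)\le k_n^2\Phi(v)$ for $v\in C$. Taking $v=S^lw$, we obtain
$$\sum_ja_{nj}\|S^{l+j}w-w\|^2\le\|S^lw-w\|^2+\varepsilon_n(\operatorname{diam}C)^2.$$
Lemma 1.3 gives $Sw=w$. The rest follows from Theorem 2.1. □

A mapping $T:C\to C$ is *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ on $C$. This class contains the strict pseudocontractions considered in [11, Theorem 3.1].

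**Theorem 4.2.** *Assume (K). Let $S:C\to C$ be uniformly Lipschitzian and satisfy (1.2). Let $T:C\to C$ be continuous and pseudocontractive, with $F(S)\cap F(T)\ne\emptyset$. Then the sequence (2.1) with $A=I-T$ and rule (I) converges strongly to $P_{F(S)\cap F(T)}x_0$. Rule (II) may be used if $S$ is semi-compact.*

*Proof.* The mapping $A$ is continuous and monotone, and $F(T)\subset VI(C,A)$. If $u\in VI(C,A)$, testing with $v=Tu$ gives $-\|u-Tu\|^2\ge0$. Hence $VI(C,A)=F(T)$, and Theorem 2.1 applies. □

The last result, unlike [11, Theorem 3.2], does not presuppose that the iterates are bounded.

**Theorem 4.3.** *Assume (K). Let $S:H\to H$ be uniformly Lipschitzian and satisfy (1.2). Let $A:H\to H$ be continuous and pseudomonotone, with $F(S)\cap A^{-1}0\ne\emptyset$. Then the sequence (2.1) with $C=H$ and rule (I) converges strongly to $P_{F(S)\cap A^{-1}0}x_0$. Rule (II) may be used if $S$ is semi-compact.*

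*Proof.* Apply Theorem 2.1, noting that $VI(H,A)=A^{-1}0$. □
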